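# Fitting Point Sets to Distance Distributions: Quasi-Polynomial Algorithms and Hardness of Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well $N$ points on a grid of $M$ cells can be fitted to unlabeled noisy pairwise distances. Huang and Dokmanić relaxed this task to a nonconvex problem over densities and proved local convergence of a gradient method. We show that the relaxed problem can be solved globally. For every input in every dimension, its optimum in Hellinger or total variation distance can be attained up to an additive error $\varepsilon$ in time $M^{O(\varepsilon^{-2}\log M)}$. In the same time we find an $N$-point set that explains at least a quarter as many distances as the best one, up to an $\varepsilon$ fraction of the list.

Our lower bounds concern worst-case noise and hold already on the line. If 3SAT requires time $2^{n^{1-o(1)}}$, the factor $\log M$ in the exponent cannot be lowered to $(\log M)^{1-c}$. This is so even for distinguishing lists of which a point set explains 99% from lists of which no feasible density explains more than 1%. Under the same assumption, the power of $\varepsilon$ is optimal for the Hellinger distance. Finally, approximating the best fit by an $N$-point set to within a small constant is NP-hard. The relaxation is therefore strictly easier to approximate than the original problem, unless NP has quasi-polynomial algorithms.

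**Index terms:** unassigned distance geometry problem, turnpike problem, distance distribution, approximation scheme, hardness of approximation.

## 1 Introduction

In the unassigned distance geometry problem (uDGP) we receive the pairwise distances among $N$ points, with no indication of which pair produced which distance, and we must find the points. The data are rarely exact.

- In nanostructure determination, the distances are extracted from a pair distribution function of limited resolution [5].
- In partial digestion of DNA, the points lie on a line and fragments may be lost, spurious or mismeasured [8, 23].

Usually no configuration reproduces such data, so one looks for a configuration that explains as much of them as possible. We ask how close an algorithm can come to the best fit, and at what cost, when nothing is assumed about the points or the noise.

### 1.1 Prior work

On the line the uDGP is called the turnpike problem. With exact integer distances below $M$, polynomial factorization solves it in time polynomial in $M$ [17]. Backtracking tolerates small errors [23], and build-up methods are used in higher dimensions [12, 16]. Recent work on noisy turnpike instances develops optimization methods [10] and an integer program with a recovery guarantee under bounded noise [11].

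Cieliebak, Eidenbenz and Penna proved NP-hardness with missing distances. They also showed that it is hard to approximate the largest point set all of whose distances belong to a given list [8]. Matching every distance within a prescribed tolerance is NP-hard as well [7]. These results do not determine what fraction of a nearly correct list can be explained.

Huang and Dokmanić [14] proposed to match distance *distributions*, and relaxed the indicator vector of the point set to a density. They proved that projected gradient descent converges from a small neighbourhood of a global optimizer, and supported their initializers by experiments. We know of no global guarantee for their problem on arbitrary inputs, apart from exhaustive search.

We borrow several tools. Rounding a linear programming hierarchy by conditioning comes from [4, 22]; see also the de Finetti theorems of [6]. It has been applied to *labeled* distances in [2, 9]. Birthday repetition comes from [1, 19], and the biclique count with which we analyze it comes from [18]. Our torus gadget adapts Holyer's [13], and exact three-way table problems were shown to be hard in [15].

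### 1.2 Proposed approach

We replace the unknown density by a joint law of $O(\log M)$ cells. We require any two of these cells to reproduce the data after conditioning on any of the others. These requirements are linear, and some conditioning leaves the two cells almost independent. For a small fixed $\varepsilon$, our results are as follows.

| Task | Algorithm, any dimension | Lower bound, on the line |
|---|---|---|
| Density within $\varepsilon$ of the best fit | $M^{O(\log M)}$ (Theorem 2.2) | no $M^{(\log M)^{1-c}}$, under Almost-ETH (Theorem 3.2) |
| Point set with a quarter of the best overlap, minus $\varepsilon$ | $M^{O(\log M)}$ (Theorem 2.3) | the same |
| Point set within $\varepsilon$ of the best fit | $M^{O(\log M)}$ if few distance values occur (Theorem 2.3) | NP-hard in general (Theorem 3.3) |

Almost-ETH is the assumption on 3SAT from the abstract; it is stated precisely in Section 3.2.

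The lower bounds face a difficulty specific to the uDGP. A reduction must write down almost all the distances of a point set without knowing that set. We construct point sets that encode a solution of a hard problem while their distances are almost independent of it. We also prove a rigidity lemma which extracts this encoding from any density that explains even a small fraction of the list.

All our guarantees concern the fit to the data. They imply recovery of the true locations only when the data determine those locations stably.

## 2 Distance distribution matching

We use the formulation of [14]. The domain has $M\ge2$ cells, and $\rho(a,b)=\rho(b,a)\in\mathcal R$ is the distance between cells $a$ and $b$, possibly binned. The table $\rho$ is part of the input and is otherwise arbitrary. Let $A_y$ be the 0–1 matrix that marks the pairs with $\rho(a,b)=y$, and put

$$
\mathcal S=\{x\in[0,1]^M:\|x\|_1=N\},\qquad \mathcal S_0=\mathcal S\cap\{0,1\}^M,\qquad Q_x(y)=\frac{x^TA_yx}{N^2}.
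$$

Elements of $\mathcal S$ are *densities*, and elements of $\mathcal S_0$ are *point sets*. The observation $P$ is a rational probability vector on $\mathcal R$. We call $P$ a *list* if it is the normalized histogram of $\binom N2$ measurements, each counted twice, together with $N$ self-distances.

We consider two losses.

- **Hellinger distance:** $d_H(P,Q)^2=1-\sum_y\sqrt{P(y)Q(y)}$.
- **Total variation:** $d_{TV}(P,Q)=1-\operatorname{ov}(P,Q)$, where $\operatorname{ov}(P,Q)=\sum_y\min\{P(y),Q(y)\}$.

For a list and a point set, the overlap $\operatorname{ov}$ is the largest fraction of the list that can be assigned to distinct ordered pairs at the right distances. Both losses are metrics, and neither increases when the same map is applied to both distributions. We also use the standard inequalities

$$
d_H^2\le d_{TV},\qquad \max\{d_H^2,d_{TV}^2\}\le \tfrac12\mathrm{KL}. \tag{2.1}
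$$

### 2.1 Matching measures via conditioning

Let $\mathcal K$ be a set of probability distributions on $[M]^2$ defined by rational linear inequalities, possibly with auxiliary variables. Fix a rational $\varepsilon\in(0,1)$ and put $k=\lceil2\varepsilon^{-2}\log(M/N)\rceil+2$.

For a distribution $\lambda$ on $[M]^k$ and a string $h$ of cells, let $\lambda(h)$ be the probability that a sample begins with $h$. We impose

$$
\lambda(h,a)\le\lambda(h)/N\quad(|h|\le k-1,\ a\in[M]),\qquad
\lambda(h,\cdot,\cdot)\in\lambda(h)\,\mathcal K\quad(|h|\le k-2). \tag{2.2}
$$

The second constraint is linear: multiply the constant terms in the description of $\mathcal K$ by $\lambda(h)$, and use separate auxiliary variables for each $h$.

> **Algorithm 1** Matching via conditioning
>
> 1. Find a permutation-invariant distribution $\lambda$ satisfying (2.2). Fail if there is none.
> 2. For each $h$ with $|h|\le k-2$ and $\lambda(h)>0$, form $\Lambda_h=\lambda(h,\cdot,\cdot)/\lambda(h)$ and its marginal $\mu_h$.
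> 3. Evaluate each $\mathrm{KL}(\Lambda_h\|\mu_h\otimes\mu_h)$ to accuracy $\varepsilon^2/4$, and return the pair with the smallest value.

Let $\mathsf T(\varepsilon)$ denote $M^{O(\varepsilon^{-2}\log(2M/N))}$ times a polynomial in the input length.

**Lemma 2.1** *Algorithm 1 runs in time $\mathsf T(\varepsilon)$. It does not fail if $\mathcal K$ contains $xx^T/N^2$ for some $x\in\mathcal S$. Any pair $(\Lambda,\mu)$ that it returns satisfies $\Lambda\in\mathcal K$, $N\mu\in\mathcal S$ and $\mathrm{KL}(\Lambda\|\mu\otimes\mu)\le\varepsilon^2$.*

**Proof** See Appendix A.1.

**Theorem 2.2** *Let $d$ be $d_H$ or $d_{TV}$. For every $\rho$, $P$ and $\varepsilon$, a deterministic algorithm finds in time $\mathsf T(\varepsilon)$ a density $\hat x\in\mathcal S$ with*

$$
d(P,Q_{\hat x})\le\min_{x\in\mathcal S}d(P,Q_x)+\varepsilon .
$$

**Proof** See Appendix A.2.

The time is polynomial when $\varepsilon$ and $N/M$ are bounded below. The proof also allows $A_y(a,b)$ to be the probability that the pair $(a,b)$ is measured as $y$, so a known noise model can be built into $Q_x$.

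### 2.2 Rounding to a point set

Let $R$ be the number of values $y$ with $P(y)>0$. Let $\Delta$ be the smaller of $N$ and the largest number of other cells at a common distance from one cell. For unbinned distances on a line or a loop, $\Delta\le2$.

**Theorem 2.3** *For every $\rho$, $P$ and $\varepsilon$, a deterministic algorithm finds in time $\mathsf T(\varepsilon)$ a point set $\hat x\in\mathcal S_0$ with*

$$
\operatorname{ov}(P,Q_{\hat x})\ge\max\Big\{\frac{\mathrm{opt}}4,\ \mathrm{opt}-\frac{3\sqrt{\Delta R}}N\Big\}-\varepsilon,
\qquad \mathrm{opt}=\max_{x\in\mathcal S_0}\operatorname{ov}(P,Q_x).
$$

**Proof** See Appendix A.3.

## 3 Hardness of approaching the global optimum

In a *line instance* the cells are $0,\dots,M-1$, the distance is $\rho(a,b)=|a-b|$, and $P$ is a list. We split the mass of each nonzero distance $y$ equally between $\pm y$, and call the results $\tilde P$ and $\tilde Q_x$. This changes neither loss. The distribution $\tilde Q_x$ is the law of the difference of two independent samples from $\mu=x/N$.

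### 3.1 Channel instances

For an integer $m$, put

$$
J=4m^4+1,\qquad K=J^4,\qquad g_c=c+c^2J+c^3J^2+c^4J^3\quad(c\in[m]).
$$

We call the residue class $g_c+K\mathbb Z$ *channel* $c$. A *channel instance* is specified by:

- a depth $B$, which gives $M=KB$;
- sizes $1\le N_c\le B$, which give $N=\sum_cN_c$ and weights $p_c=N_c/N$;
- functions $F_{cc'}:\mathbb Z\to\mathbb Z_{\ge0}$ for $c\ne c'$, supported on $|h|<B$, with $F_{c'c}(h)=F_{cc'}(-h)$ and total mass at most $N_cN_{c'}$.

For $c<c'$, the list contains $F_{cc'}(h)$ copies of $|g_c-g_{c'}+Kh|$. All remaining entries are zero.

Take sets $X_c\subset\{0,\dots,B-1\}$ of sizes $N_c$, and let $G_{cc'}(h)$ count the pairs in $X_c\times X_{c'}$ with difference $h$. The point set $\bigcup_c(g_c+KX_c)$ has overlap at least

$$
N^{-2}\sum_{c\ne c'}\sum_h\min\{F_{cc'}(h),G_{cc'}(h)\}. \tag{3.1}
$$

The next lemma provides a converse. A *rigid motion* replaces $\mu$ by its image under $a\mapsto\pm a+t$, with $t\in\mathbb Z$, and leaves $\tilde Q_x$ unchanged. Let $\pi_c$ be the $\mu$-mass of channel $c$. Draw independent integers $h_c$ so that $g_c+Kh_c$ has the law of $\mu$ conditioned on that channel, with $h_c=0$ if $\pi_c=0$. Put

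$$
\chi_{cc'}=\Pr[F_{cc'}(h_c-h_{c'})>0],\qquad \mathcal Z=\{d\ne0:\tilde P(d)>0\}.
$$

**Lemma 3.1** *Consider a channel instance and a density $x\in\mathcal S$.*

1. *If $\tilde Q_x(\mathcal Z)\ge1-\varepsilon$, then $\sum_c\pi_c\ge1-6\varepsilon$ after a rigid motion.*
2. *If $\sum_{d\neq0}\min\{\tilde P(d),\tilde Q_x(d)\}\ge\delta>0$ and $B/N\le\delta^4/16$, then $\sum_{c\ne c'}p_cp_{c'}\chi_{cc'}\ge\delta^8/16$ after a rigid motion.*

**Proof** See Appendix A.4.

The constraint $x\le1$ matters here. Without it, one could place half of the mass at cell $0$ and distribute the rest according to $P$, which always gives overlap at least $1/2$.

### 3.2 The relaxed problem

Let $|\varphi|$ be the number of clauses of a 3SAT formula. **Almost-ETH** asserts that, for every $c>0$, no deterministic algorithm decides 3SAT in time $O(2^{|\varphi|^{1-c}})$ [18, Hypothesis 3 and Lemma 4]. We do not use the stronger Exponential Time Hypothesis, whose refutation is reported in [18].

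**Theorem 3.2**

1. *Fix $\delta\in(0,1/2)$. Every sufficiently large formula $\varphi$ can be transformed deterministically, in time $\exp(|\varphi|^{1/2+o(1)})$, into a line instance with $\log M\le|\varphi|^{1/2+o(1)}$ such that:*
   - *if $\varphi$ is satisfiable, some $x\in\mathcal S_0$ has $\operatorname{ov}(P,Q_x)\ge1-\delta$;*
   - *otherwise, every $x\in\mathcal S$ has $\operatorname{ov}(P,Q_x)\le\delta$.*

   *Under Almost-ETH, no deterministic algorithm distinguishes these cases in time $M^{(\log M)^{1-c}}$, for any $c>0$.*

2. *Under Almost-ETH, no deterministic algorithm takes a line instance and $\varepsilon$ and approximates $\min_{x\in\mathcal S}d_H(P,Q_x)$ within $\varepsilon$ in time $\exp\big((\log M)^C\varepsilon^{-2+c}\big)$, for any constants $C,c>0$.*

**Proof** See Appendix A.5.

In particular, under Almost-ETH, no initializer and step size rule can make projected gradient descent explain a fixed positive fraction of every nearly correct list in deterministic polynomial time.

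### 3.3 The integer problem

On exact data, all global optimizers of the relaxation are point sets [14, Lemma 2.1]. With a vanishing amount of noise, the relaxed and integer problems separate.

**Theorem 3.3** *There are constants $c,\gamma_0>0$ for which it is NP-hard to distinguish line instances with*

$$
\min_{x\in\mathcal S_0}d_{TV}(P,Q_x)\le M^{-c}\qquad\text{from those with}\qquad\min_{x\in\mathcal S_0}d_{TV}(P,Q_x)\ge\gamma_0 .
$$

*This remains true if the input includes a density $\bar x\in\mathcal S$ with $d_{TV}(P,Q_{\bar x})\le M^{-c}$.*

**Proof** See Appendix A.6.

## 4 Conclusion

Distance distribution matching over densities has a quasi-polynomial approximation scheme in every dimension, for Hellinger and total variation loss. Under Almost-ETH its dependence on the grid size is essentially optimal. For point sets, a constant factor is achievable in the same time up to a small additive error, while an arbitrarily good fit is NP-hard.

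The algorithms are not intended as practical solvers. The best factor between $1/4$ and $1$ in Theorem 2.3 remains open. Our hard instances use adversarial outliers, and we prove no lower bound for independent Gaussian errors. We also do not treat the cross entropy loss or the relative squared Euclidean error.

## A Proofs

### A.1 Lemma 2.1

The linear program has $M^{O(k)}$ copies of the description of $\mathcal K$, which gives the running time. If $xx^T/N^2\in\mathcal K$, then $\lambda=(x/N)^{\otimes k}$ is feasible.

Let $\lambda$ be any feasible solution and let $(Z_1,\dots,Z_k)\sim\lambda$. By (2.2), every $\Lambda_h$ lies in $\mathcal K$ and every $N\mu_h$ lies in $\mathcal S$. Also, each conditional entropy $H_t=H(Z_{t+1}\mid Z_1,\dots,Z_t)$, for $0\le t\le k-1$, lies in $[\log N,\log M]$. Permutation invariance gives

$$
H_t-H_{t+1}=I(Z_{t+1};Z_{t+2}\mid Z_1,\dots,Z_t)=\sum_{|h|=t}\lambda(h)\,\mathrm{KL}(\Lambda_h\|\mu_h\otimes\mu_h).
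$$

Summing over $0\le t\le k-2$ shows that some $h$ has divergence at most $\log(M/N)/(k-1)\le\varepsilon^2/2$. The returned pair therefore has divergence at most $\varepsilon^2$. ∎

### A.2 Theorem 2.2

Write $Q_\Lambda(y)=\sum_{a,b}A_y(a,b)\Lambda(a,b)$. For total variation, take the polytope $\mathcal K_\theta=\{\Lambda:d_{TV}(P,Q_\Lambda)\le\theta\}$.

For the Hellinger distance, put $\zeta=\varepsilon^2/|\mathcal R|$ and

$$
\psi(q)=\min_{1\le j\le\lceil1/\zeta\rceil}\tfrac12\Big(\frac q{j\zeta}+j\zeta\Big).
$$

This function is concave and piecewise linear, and $\sqrt q\le\psi(q)\le\sqrt q+\zeta$ on $[0,1]$. Take

$$
\mathcal K_\theta=\Big\{\Lambda:\sum_y\psi\big(P(y)Q_\Lambda(y)\big)\ge1-\theta^2\Big\}.
$$

In both cases, $\mathcal K_\theta$ contains every $\Lambda$ with $d(P,Q_\Lambda)\le\theta$, and all its members satisfy $d(P,Q_\Lambda)\le\theta+\varepsilon$.

Run Algorithm 1 for $\theta=0,\varepsilon,2\varepsilon,\dots$ until it succeeds. By Lemma 2.1, this happens at some $\theta\le\min_{\mathcal S}d(P,Q_x)+\varepsilon$. For $\hat x=N\mu$, the triangle inequality and (2.1) give

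$$
d(P,Q_{\hat x})\le d(P,Q_\Lambda)+d(\Lambda,\mu\otimes\mu)\le\theta+2\varepsilon.
$$

Finally, replace $\varepsilon$ by $\varepsilon/3$. ∎

### A.3 Theorem 2.3

If $N\le\varepsilon^{-2}$, we try all point sets. Assume $N>\varepsilon^{-2}$. We obtain each of the two bounds with error $O(\varepsilon)$, return the better output, and rescale $\varepsilon$.

**Step 1: Sampling.** Given $x\in\mathcal S$, draw independent $\xi_a\sim\mathrm{Bernoulli}(x_a)$. Then add or remove arbitrary points to reach exactly $N$. Put $u=\|\xi\|_1/N-1$, so that $\mathbb Eu^2\le1/N$. The correction lowers $\sum_y\min\{P(y),\xi^TA_y\xi/N^2\}$ by at most

$$
2|u|+u^2\le\varepsilon+(1+\varepsilon^{-1})u^2,
$$

and the right side has expectation at most $3\varepsilon$.

**Step 2: The factor $1/4$.** Put $t_y=\min\{1,N^2P(y)/2\}$. Let $\mathcal K_\theta$ consist of the symmetric $\Lambda$, with marginal $\mu$, for which there is a symmetric matrix $w\ge0$ with zero diagonal and total mass at least $\theta$ such that

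$$
w(a,b)\le t_{\rho(a,b)}\Lambda(a,b),\qquad
\sum_{b:\rho(a,b)=y}w(a,b)\le\tfrac12N\mu(a)P(y),\qquad
\sum_{a,b:\rho(a,b)=y}w(a,b)\le P(y).
$$

For an optimal point set $x^*$, give each ordered pair of distinct points at distance $y$ the weight $N^{-2}\min\{1,P(y)/Q_{x^*}(y)\}$. The third constraint holds. By symmetry, each row carries at most half of the weight at distance $y$, which gives the other two. Hence $x^*x^{*T}/N^2\in\mathcal K_\theta$ for $\theta\le\mathrm{opt}-1/N$.

Run Algorithm 1 with the largest multiple $\theta$ of $\varepsilon$ for which it succeeds, and put $x=N\mu$. Replace each $w(a,b)$ by $\min\{w(a,b),t_{\rho(a,b)}\mu(a)\mu(b)\}$. This removes mass at most $d_{TV}(\Lambda,\mu\otimes\mu)\le\varepsilon$, so the remaining mass is at least $\mathrm{opt}-3\varepsilon$.

For $P(y)>0$, define the following, omitting terms with $w(a,b)=0$:

$$
W_y=\sum_{\rho(a,b)=y}w(a,b)\frac{\xi_a\xi_b}{x_ax_b}\le\frac{\xi^TA_y\xi}{N^2},\qquad\omega_y=\mathbb EW_y\le P(y).
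$$

Separate the terms of $W_y^2$ according to whether the two pairs share no cell, one cell or two cells. With all sums restricted to distance $y$,

$$
\mathbb EW_y^2\le\omega_y^2+4\sum_a\frac{(\sum_bw(a,b))^2}{x_a}+2\sum_{a,b}\frac{w(a,b)^2}{x_ax_b}\le(1+2+1)P(y)\,\omega_y .
$$

We have $\min\{W_y,P(y)\}\ge W_y/2-W_y^2/(16P(y))$, and the right side has expectation at least $\omega_y/4$. Summing over $y$ gives the first bound in expectation.

**Step 3: Few distance values.** Take $x$ from Theorem 2.2 for $d_{TV}$. Let $Z_y=N^{-2}\sum_{a\ne b}A_y(a,b)\xi_a\xi_b$ and $q_y=\mathbb EZ_y$. Then

$$
\sum_y\min\{P(y),Z_y\}\ge\mathrm{opt}-\varepsilon-\frac1N-\sum_{P(y)>0}|Z_y-q_y| .
$$

The same separation of terms gives $\operatorname{Var}Z_y\le(2+4\Delta)q_y/N^2\le s_y^2$, where $s_y=\sqrt{6\Delta q_y}/N$. For $q_y>0$, use $|Z_y-q_y|\le\frac12\big((Z_y-q_y)^2/s_y+s_y\big)$. The sum of these bounds has expectation at most $\sum_{P(y)>0}s_y\le\sqrt{6\Delta R}/N$.

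In both steps, the final overlap is bounded below by an explicit polynomial of degree at most four in $\xi$, whose expectation we have estimated. The method of conditional expectations makes the choice of $\xi$ deterministic. ∎

### A.4 Lemma 3.1

**Step 1: The graph of channel differences.** A sum of four offsets $g_c$ is less than $K$, and its digits in base $J$ are the first four power sums of the indices. Hence its residue modulo $K$ determines the multiset of indices. The same follows for sums of two or three offsets.

Join $p,q\in\mathbb Z_K$ by an edge if $p-q\equiv g_a-g_b$ for some $a\ne b$. Call the sets $t+\{g_c\}_c$ and $t-\{g_c\}_c$ *frames*. Such an edge lies in exactly one frame of each sign, namely

$$
(p-g_a)+\{g_c\}_c\qquad\text{and}\qquad(p+g_b)-\{g_c\}_c .
$$

Suppose $v$ is a common neighbour of $p$ and $q$, with $p-v\equiv g_c-g_d$ and $v-q\equiv g_e-g_f$. Then $\{c,e,b\}=\{d,f,a\}$ as multisets. This forces $c=a$ or $d=b$, so $v$ lies in one of the two frames.

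Two common neighbours from different frames differ by $g_c+g_d-g_a-g_b$ with $c,d\notin\{a,b\}$. They are therefore distinct and nonadjacent. Consequently:

(G1) Every triangle lies in a frame that contains all common neighbours of the triangle.

Now let $p,p'$ be distinct and nonadjacent. A common neighbour gives a representation $p-p'\equiv(g_a-g_b)+(g_c-g_d)$ with $\{a,c\}\cap\{b,d\}=\emptyset$. By uniqueness of four-term sums, the multisets $\{a,c\}$ and $\{b,d\}$ are determined. Thus:

(G2) Distinct nonadjacent vertices have at most four common neighbours.

Let $\bar\mu$ be the law of $\mu$ modulo $K$.

**Step 2: Part 1.** We may assume $\varepsilon<1/6$. Four independent samples from $\bar\mu$ form a clique with probability at least $1-6\varepsilon$. So the common neighbours of some triangle have mass at least $1-6\varepsilon$. Apply (G1), and move that frame to $\{g_c\}_c$.

**Step 3: Part 2.** Each residue contains $B$ cells, so $\max\bar\mu\le\tau:=B/N\le1/16$.

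For distinct $a,b$ in the support of $\mu$, put $\kappa(a,b)=\min\{1,\tilde P(a-b)/\tilde Q_x(a-b)\}$, and put $\kappa(a,a)=0$. Let $\bar\kappa(p,q)$ be its conditional mean given the residues of $a$ and $b$. This kernel is symmetric, takes values in $[0,1]$, vanishes off the edges, and has mean at least $\delta$. Two applications of Cauchy–Schwarz give

$$
\mathbb E\,\bar\kappa(p,q)\bar\kappa(q,p')\bar\kappa(p',q')\bar\kappa(q',p)\ge\delta^4
$$

for independent samples from $\bar\mu$.

By (G2), the terms in which $p,p'$ are equal or nonadjacent contribute at most $\tau+(4\tau)^2\le2\tau$. The same holds for $q,q'$. Cliques therefore contribute at least $\delta^4/2$, and by (G1) each clique lies in a frame.

For a frame $\Phi$, let $W(\Phi)=\sum_{p,q\in\Phi}\bar\mu(p)\bar\mu(q)\bar\kappa(p,q)$. Dropping two opposite factors shows that the cliques in $\Phi$ contribute at most $W(\Phi)^2$. Each edge lies in two frames, so $\sum_\Phi W(\Phi)\le2$. Hence some frame has $W(\Phi)\ge\delta^4/4$. Move it to $\{g_c\}_c$.

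The term of $W(\Phi)$ for channels $c\ne c'$ is at most $\pi_c\pi_{c'}\chi_{cc'}$. It is also at most $\tilde P(g_c-g_{c'}+K\mathbb Z)\le p_cp_{c'}$. Taking the geometric mean of these bounds,

$$
\frac{\delta^4}4\le\sum_{c\ne c'}\sqrt{\pi_c\pi_{c'}\,p_cp_{c'}\chi_{cc'}}\le\Big(\sum_{c\ne c'}p_cp_{c'}\chi_{cc'}\Big)^{1/2}.
$$

∎

### A.5 Theorem 3.2

**Step 1: A sparse linear system.** Moshkovitz and Raz [20] give a polynomial-time reduction from $\varphi$ to a system of $|\varphi|^{1+o(1)}$ equations over $\mathbb F_2$, with three variable occurrences each. A fraction $1-o(1)$ of the equations can be satisfied if $\varphi$ is satisfiable, and at most $1/2+o(1)$ otherwise.

We apply the degree reduction of [21]. Give each occurrence its own copy of the variable. On the copies of each variable, place a loopless bounded-degree graph of edge expansion at least one. For each edge $uu'$, add a fresh variable $t$ and the equations $u+t=0$ and $t+u'=0$. By expansion, the majority values of any assignment violate at most as many old equations as the assignment violates new ones.

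We obtain $n=|\varphi|^{1+o(1)}$ equations with the following properties, where $\gamma>0$ is an absolute constant.

- Each equation has two or three variables, each variable occurs $O(1)$ times, and two equations share at most one variable.
- If $\varphi$ is satisfiable, some assignment violates at most $\eta n$ equations, with $\eta=o(1)$.
- Otherwise, every assignment violates at least $\gamma n$ equations.

**Step 2: Splitting the variables.** Replace each variable $v$ by three *shares* $v_1,v_2,v_3$. For each equation $E:\sum_{v\in E}v=b_E$, introduce three more shares $E_1,E_2,E_3$ and four *checks*:

$$
E_t+\sum_{v\in E}v_t=0\quad(t=1,2,3),\qquad E_1+E_2+E_3=b_E .
$$

The four checks sum to $E$, with $v=v_1+v_2+v_3$. The minimum number of violated checks therefore equals the minimum number of violated equations. There are $4n$ checks and at most $12n$ shares. Two distinct checks have at most one share in common.

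Fix $1\le k\le n$. Choose vectors $\alpha(v_1),\alpha(v_2)\in\mathbb F_2^r$ for all $v$ so that any $12k$ of them are linearly independent. A greedy choice works with $r=O(k\log n)$. Put

$$
\alpha(v_3)=\alpha(v_1)+\alpha(v_2),\qquad\alpha(E_t)=\sum_{v\in E}\alpha(v_t).
$$

For a check $e$, let $U_e$ be the span of the vectors of its shares. We need two facts.

(L1) The only linear relation among the vectors of a check is that they sum to zero.

(L2) $U_e\cap U_f$ is spanned by the vectors of the shares common to $e$ and $f$.

Fact (L1) is immediate. So is (L2) for checks of the first kind, because $\alpha(v_t)$ and $\alpha(v_{t'})$ are independent for $t\ne t'$. For the last check of $E$, the nonzero elements of $U_e$ are the three vectors $\alpha(E_t)$. Each involves all the variables of $E$, of which there are at least two. It therefore lies in $U_f$ only when $f$ is the last check or the $t$-th check of $E$. This proves (L2).

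Fix one solution $o_e$ of each check. For $a\in\mathbb F_2^r$, let $a[e]$ assign to each share $z$ of $e$ the value $o_e(z)+\langle a,\alpha(z)\rangle$. By (L1), $a[e]$ ranges over exactly the solutions of $e$.

**Step 3: Tuples of checks.** For $k$-tuples $i,j$ of checks, put

$$
S_{ij}=\{s\in\mathbb F_2^r:\langle s,\alpha(z)\rangle=o_e(z)+o_f(z)\ \text{ for all }e\in i,\ f\in j,\ z\in e\cap f\}.
$$

Thus $a+a'\in S_{ij}$ exactly when $a[e]$ and $a'[f]$ agree on their common shares, for all $e\in i$ and $f\in j$.

Two checks *touch* if their parent equations have a common variable. Each check touches $O(1)$ checks. An entry of a tuple is *isolated* if it touches no other entry of that tuple. Let $V_i$ be the sum, which is direct, of the spaces $U_e$ over the isolated entries of $i$. Call $(i,j)$ *regular* if none of their $2k$ entries touches two others.

For a regular pair, the entries split into singletons and touching pairs. These groups involve disjoint variables, so their spaces are independent. If a touching pair has one entry in each tuple, both entries are isolated. By (L2), $V_i\cap V_j$ is spanned by the vectors that occur in the definition of $S_{ij}$.

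The constraints defining $S_{ij}$ are consistent in this case. Indeed, each touching pair imposes either at most one constraint, with $\alpha(z)\neq0$, or homogeneous constraints. Hence

$$
S_{ij}\text{ is a coset of }(V_i\cap V_j)^\perp=V_i^\perp+V_j^\perp\qquad\text{for regular }(i,j). \tag{A.1}
$$

**Step 4: The instance.** Put $L=rn^2$ and $B=(4L^2)^r$. For $u\in\mathbb Z^r$, let $\operatorname{enc}(u)=\sum_{l=1}^r u_l(4L^2)^{l-1}$. We identify $\mathbb F_2^r$ with $\{0,1\}^r$.

Give each tuple $i$ exactly $n^2B\,2^{\dim V_i}$ channels, each of size $N_c=L^r2^{r-\dim V_i}$. All tuples receive the same total size. A channel drawn with weights $p_c$ therefore has a uniformly random tuple. Moreover,

$$
\sum_cp_c^2\le B/N\le n^{-2}.
$$

Let $c<c'$ have tuples $i,j$. If $(i,j)$ is not regular, put $F_{cc'}=0$. Otherwise, let $F_{cc'}$ be $N_cN_{c'}$ times the law of

$$
\operatorname{enc}\big(2(w-w')+s\big),
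$$

where $w,w'\in\{0,\dots,L-1\}^r$ and $s\in S_{ij}$ are independent and uniform. By (A.1), $|S_{ij}|$ divides $|V_i^\perp||V_j^\perp|$, so $F_{cc'}$ is integer-valued.

Both $M$ and the construction time are at most $\exp(O(k\log^2n))$.

**Step 5: Satisfiable formulas.** Fix an assignment of the shares that violates at most $\eta n$ checks. Let $\sigma_e$ be its restriction to $e$ if it satisfies $e$, and let $\sigma_e=o_e$ otherwise. By (L1) and independence,

$$
Y_i=\{a:a[e]=\sigma_e\text{ for every isolated entry }e\text{ of }i\}
$$

is a coset of $V_i^\perp$. For a channel $c$ with tuple $i$, take

$$
X_c=\{\operatorname{enc}(2w+a):w\in\{0,\dots,L-1\}^r,\ a\in Y_i\}.
$$

Suppose that $(i,j)$ is regular and that no touching pair between $i$ and $j$ involves a violated check. Then $Y_i+Y_j\subset S_{ij}$. By (A.1), the sum $s=a+a'$ of independent uniform elements of $Y_i$ and $Y_j$ is uniform on $S_{ij}$.

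Over the integers, $a-a'=s-2u$ for some $u\in\{0,1\}^r$. Shifting $w$ by $u$ changes its law by at most $r/L=n^{-2}$ in total variation. So $G_{cc'}$ and $F_{cc'}$ have common mass at least $(1-n^{-2})N_cN_{c'}$.

Two random tuples are irregular with probability $O(k^3/n^2)$. They have a touching pair involving a violated check with probability $O(\eta k^2/n)$. By (3.1), our point set satisfies

$$
d_{TV}(P,Q_x)=O\big(k^3/n^2+\eta k^2/n\big). \tag{A.2}
$$

**Step 6: Unsatisfiable formulas.** We claim that, for an absolute $\gamma'>0$ and all integers $h_c$,

$$
\sum_{c\ne c'}p_cp_{c'}\mathbf 1[F_{cc'}(h_c-h_{c'})>0]\le e^{-\gamma'k^2/n}+n^{-2}. \tag{A.3}
$$

Choose $\theta\in\mathbb Z_B$ uniformly. Let $a_c$ be the vector of parities of the $r$ digits of $(h_c+\theta)\bmod B$ in base $4L^2$. Say that channels $c,c'$ with tuples $i,j$ *agree* if $a_c+a_{c'}\in S_{ij}$.

If $F_{cc'}(h_c-h_{c'})>0$, then $h_c-h_{c'}=\operatorname{enc}(u)$ for some $u$ with $\|u\|_\infty\le2L$ and $u\bmod2\in S_{ij}$. Except with probability $r/L=n^{-2}$, all digits of $(h_{c'}+\theta)\bmod B$ lie in $[2L,4L^2-2L)$. Adding $u$ then causes no carry, and the channels agree. It therefore suffices to show, for each fixed $\theta$, that two independent random channels agree with probability $p\le e^{-\gamma'k^2/n}$.

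Draw $\ell$ left channels and $\ell$ right channels independently. By two applications of Jensen's inequality, all $\ell^2$ left–right pairs agree with probability at least $p^{\ell^2}$.

On this event, a share that occurs on both sides has the same value in all its occurrences. Label it with that value. Label a share *left* if it does not occur on the right, and *right* if it occurs only on the right. There are at most $4^{12n}$ possible labelings.

Fix a labeling. Call a check *left-admissible* if it has no share labeled *right* and, in case all its labels are bits, these bits satisfy it. Define *right-admissible* symmetrically. A check with both properties is fully labeled by bits and satisfied. Such checks form at most a fraction $1-\gamma/4$ of all checks. The fractions of left- and right-admissible checks thus sum to at most $2-\gamma/4$, and their product is at most $(1-\gamma/8)^2\le e^{-\gamma/4}$.

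The $k\ell$ checks on each side are independent and uniform. On the event above, they are all admissible for some labeling. Hence

$$
p^{\ell^2}\le4^{12n}e^{-\gamma k\ell/4}\le e^{17n-\gamma k\ell/4}.
$$

Taking $\ell=\lceil136n/(\gamma k)\rceil$ gives $p\le e^{-\gamma k/(8\ell)}$, which proves (A.3). Averaging over the $h_c$ gives the same bound for $\sum_{c\ne c'}p_cp_{c'}\chi_{cc'}$.

**Step 7: Part 1.** Choose $C_0$ with $e^{-\gamma'C_0^2}<(\delta/2)^8/32$, and put $k=\lceil C_0\sqrt n\rceil$. Then $\log M=O(\sqrt n\log^2n)$, and the bound (A.2) is $o(1)$.

Suppose that $\varphi$ is unsatisfiable and that some density has overlap above $\delta$. The distance zero contributes at most $Q_x(0)\le1/N$. For large $n$, part 2 of Lemma 3.1 applies with $\delta/2$ and contradicts (A.3).

For $c\in(0,1)$, a distinguishing algorithm with running time $\exp((\log M)^{2-c})$ would decide 3SAT in time $\exp(|\varphi|^{1-c/2+o(1)})$. This contradicts Almost-ETH.

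**Step 8: Part 2.** Take $k=1$, so that $\log M=O(\log^2n)$. If $\varphi$ is satisfiable, (A.2) and (2.1) give $\min d_H^2=o(1/n)$.

Suppose that $\varphi$ is unsatisfiable. All pairs of tuples are regular, so $\tilde P(0)=\sum_cp_c^2\le n^{-2}$. Take $x\in\mathcal S$ and put $\varepsilon_1=4d_H(P,Q_x)^2+2n^{-2}$. We use the elementary inequality

$$
u\le2v+2(\sqrt u-\sqrt v)^2\qquad(u,v\ge0). \tag{A.4}
$$

Summing it outside $\mathcal Z$ gives $\tilde Q_x(\mathcal Z)\ge1-\varepsilon_1$. Apply the rigid motion from part 1 of Lemma 3.1. Pairs with a point outside the channels now have mass at most $12\varepsilon_1$. Also, $\sum_{c\ne c'}\pi_c\pi_{c'}(1-\chi_{cc'})\le\varepsilon_1$.

Let $q_{cc'}$ be the $\tilde Q_x$-mass of $\mathcal Z\cap(g_c-g_{c'}+K\mathbb Z)$. The last two bounds give $\sum_{c\neq c'}q_{cc'}(1-\chi_{cc'})\le13\varepsilon_1$. Cauchy–Schwarz within each residue class, together with $\tilde Q_x(0)\le n^{-2}$, gives

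$$
1-d_H^2\le n^{-2}+\sum_{c\ne c'}\sqrt{p_cp_{c'}q_{cc'}},\qquad\text{so}\qquad\sum_{c\ne c'}\big(\sqrt{p_cp_{c'}}-\sqrt{q_{cc'}}\big)^2\le\varepsilon_1 .
$$

By (A.4), $\sum_{c\ne c'}p_cp_{c'}(1-\chi_{cc'})\le28\varepsilon_1$. Comparing with (A.3), we obtain $28\varepsilon_1\ge1-e^{-\gamma'/n}-2n^{-2}$. Hence $\min d_H^2=\Omega(1/n)$.

An accuracy $\varepsilon$ equal to a small multiple of $n^{-1/2}$ separates the two cases. An algorithm with the stated running time, where we may assume $c<1$, would decide 3SAT in time $\exp(n^{1-c/2+o(1)})$. This contradicts Almost-ETH. ∎

### A.6 Theorem 3.3

**Step 1: The source problem.** A not-all-equal (NAE) clause has three literals, with repetitions allowed, and is satisfied when they do not all have the same value. Consider instances with $n$ clauses, closed under negating all the literals of a clause, in which each variable occurs $O(1)$ times. For some $\gamma>0$, it is NP-hard to distinguish the following cases.

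- YES: some assignment satisfies all the NAE clauses.
- NO: every assignment makes all three literals false in at least $\gamma n$ clauses.

This follows from the PCP theorem [3], by which it is NP-hard to distinguish satisfiable 3SAT formulas from those in which a constant fraction of the clauses must fail. Replace $a\vee b\vee c$ by $\mathrm{NAE}(a,b,u)$ and $\mathrm{NAE}(\neg u,c,z)$, with $u$ fresh and $z$ common to all clauses. Apply the degree reduction of [21], expressing $v=v'$ as $\mathrm{NAE}(v,v,\neg v')$. Finally, add the negation of every clause.

**Step 2: A triangle covering problem.** For each variable, take the triangulated torus $\mathbb Z_{3t}^2$ with edge directions $(1,0)$, $(0,1)$ and $(1,1)$, where $t$ is a large constant. Colour the vertices by their coordinate sum modulo 3. The faces come in two orientations, with signs $\sigma=\pm1$, and each edge lies in one face of each sign.

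For each occurrence of the variable, choose a face whose sign is that of the literal. Call these faces *ports*, and keep them at mutual distance at least four. Glue the three ports of each clause into one *clause face*, respecting colours.

The result is a tripartite graph whose only triangles are the nonport faces and the clause faces. Indeed, a triangle with a nonport vertex lifts to a path of length three in one torus, and the separation of the ports forces this path to close. A triangle of port vertices uses only port edges, so it is a clause face.

Give each edge a *demand* equal to half the number of faces containing it. This is 2 for edges of clause faces and 1 for the other edges. Nonedges have demand 0. Let $n_0=\Theta(n)$ be half the number of faces. It is an integer, being the total demand between two colour classes.

A *table* $z$ assigns a nonnegative integer to each triple of vertices of different colours. Its *error* is the total $\ell_1$ difference between its three two-way marginals and the demands.

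In the YES case, let $s\in\{\pm1\}^{\text{variables}}$ be a satisfying assignment. Put

$$
z_s(f)=\frac{1+\sigma(f)s_v}2\ \text{ on a nonport face of torus }v,\qquad
z_s(f)=\frac{1+\sum\sigma s_v}2\ \text{ on a clause face},
$$

where the sum runs over the three ports of the clause. Put $z_s=0$ elsewhere. This is a 0–1 table with error zero and $n_0$ ones. So is $z_{-s}$, and their average equals $1/2$ on every face.

In the NO case, every table has error $\Omega(n)$. To see this, let $z$ have error $e$. Its entries on nontriangles have total mass at most $e$. After deleting them, at most $4e$ edges have a wrong total, and these meet $O(e)$ tori.

In each remaining torus, adjacent nonport faces have values summing to one. The nonport faces are connected, since a port can be bypassed around one of its vertices. Hence $z(f)=(1+\sigma(f)s_v)/2$ on these faces, for some $s_v=\pm1$. If a clause meets only such tori, the demand on its edges forces its face to have value $(1+\sum\sigma s_v)/2$. This value is nonnegative, so its literals are not all false. Therefore $\gamma n=O(e)$.

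**Step 3: The instance.** Pad the colour classes with isolated vertices so that their sizes $q_1,q_2,q_3$ are pairwise coprime and $O(n)$. Put $q=q_1q_2q_3$. By the Chinese remainder theorem, identify the triples with $\{0,\dots,q-1\}$. Put

$$
T=q^2n^2,\qquad N_*=Tn_0,\qquad\omega_l=Tq/q_l\quad(l=1,2,3),\qquad B=N_*Tq .
$$

For $0\le t<T$, the residue of $t+Tf$ modulo $\omega_l$ records $t$ and the two vertices of $f$ whose colours differ from $l$.

Use $n$ channels of each of four types, all of size $N_*$, with the following profiles $\bar x_c$.

- Type 0: $\bar x_c(t+Tf)=1/2$ for $0\le t<T$ and every face $f$, and $\bar x_c=0$ elsewhere.
- Type $l\in\{1,2,3\}$: $\bar x_c$ is the indicator of $\{0,\omega_l,\dots,(N_*-1)\omega_l\}$.

Put $\bar F_{cc'}(h)=\sum_u\bar x_c(u+h)\bar x_{c'}(u)$ and $F_{cc'}=\lfloor\bar F_{cc'}\rfloor$. This channel instance has $M=n^{O(1)}$.

We estimate the effect of the floor. For two nonzero types, $\bar F_{cc'}$ is integer-valued. For types $(0,0)$, it is supported on at most $2Tq$ values. For types $(0,l)$, $\bar F_{cc'}(h)$ is the $\bar x_c$-mass of those $a\equiv h\pmod{\omega_l}$ with $0\le a-h<N_*\omega_l$. Except for at most $2Tq$ *boundary* values of $h$, this range condition holds for all $a\in[0,Tq)$ or for none. Away from the boundary, $\bar F_{cc'}(h)$ is therefore zero or a demand.

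Thus $\|F_{cc'}-\bar F_{cc'}\|_1\le2Tq$ for all $c\neq c'$. Pairs within a single channel have mass $1/(4n)$, so $\tilde P(0)=O(1/n)$. The density $\bar x(g_c+Kh)=\bar x_c(h)$ satisfies $d_{TV}(P,Q_{\bar x})=O(1/n)$.

**Step 4: The YES case.** In the channels of nonzero type, use the progressions above. In each channel of type 0, and for each $t$, independently choose $z_s$ or $z_{-s}$ with equal probability. Include $t+Tf$ in $X_c$ when the chosen table equals one at $f$. Then $|X_c|=N_*$ and $\mathbb EG_{cc'}=\bar F_{cc'}$ for $c\ne c'$.

For types $(0,l)$, both tables meet the demands. So $G_{cc'}=\bar F_{cc'}$ away from the boundary, and both are at most 2 on the boundary.

For types $(0,0)$, each $G_{cc'}(h)$ is a sum of $T$ independent variables in $[0,n_0]$, one for each residue modulo $T$. Hence

$$
\mathbb E\|G_{cc'}-\bar F_{cc'}\|_1\le2Tq\,n_0\sqrt T=O(N_*^2/n).
$$

By (3.1), some outcome has $d_{TV}=O(1/n)$. For large $n$ this is at most $M^{-c}$, for a suitable constant $c>0$.

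**Step 5: The NO case.** Suppose a point set has $d_{TV}\le\varepsilon$, where $\varepsilon$ is a small constant and $n\ge1/\varepsilon$. By part 1 of Lemma 3.1, after a rigid motion all but $O(\varepsilon)N$ of its points lie in the channels. Let $X_c$ be the set of $h$ for which $g_c+Kh$ is a point, and define $G_{cc'}$ from these sets. Then

$$
\sum_{c\ne c'}\|G_{cc'}-\bar F_{cc'}\|_1=O(\varepsilon)N^2 .
$$

By averaging, we can choose one channel of each type so that all six pairs have error $O(\varepsilon)N_*^2$. Call their sets $X_0,\dots,X_3$. All pairwise products of their sizes are $(1+O(\varepsilon))N_*^2$, so each size is $(1+O(\varepsilon))N_*$.

Draw independent uniform elements $u_l\in X_l$. The law of each difference $u_l-u_{l'}$ is within $O(\varepsilon)$ of the corresponding $\bar F/N_*^2$ in total variation. For $\{l,l',l''\}=\{1,2,3\}$, it follows that

$$
u_l\equiv u_{l'}\pmod{Tq_{l''}}\qquad\text{with probability }1-O(\varepsilon),
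$$

where $Tq_{l''}=\gcd(\omega_l,\omega_{l'})$.

If two independent variables are equal with probability $1-O(\varepsilon)$, then both equal one constant with probability $1-O(\varepsilon)$. Thus, for $l\geq1$, each $u_l$ is concentrated on one residue modulo $\omega_l=\operatorname{lcm}(Tq_{l'},Tq_{l''})$, and these three residues are pairwise compatible. The Chinese remainder theorem gives an integer $\beta$ such that $u_l\equiv\beta\pmod{\omega_l}$ with probability $1-O(\varepsilon)$, for $l=1,2,3$.

Consequently, modulo each $\omega_l$, the law of $u_0-\beta$ is within $O(\varepsilon)$ of the normalized profile of type 0. Define the integer tables

$$
z_t(f)=\#\{u\in X_0:u-\beta\equiv t+Tf\pmod{Tq}\},\qquad0\le t<T .
$$

Their errors sum to $O(\varepsilon)N_*=O(\varepsilon)Tn_0$. One of them therefore has error $O(\varepsilon n)$. For a sufficiently small constant $\varepsilon=\gamma_0$, this contradicts Step 2. ∎

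## References

[1] S. Aaronson, R. Impagliazzo, and D. Moshkovitz, "AM with multiple Merlins," in *CCC*, 2014.

[2] P. Anderson, A. Bakshi, and S. B. Hopkins, "Additive approximation schemes for low-dimensional embeddings," arXiv:2509.09652, 2025.

[3] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, "Proof verification and the hardness of approximation problems," *J. ACM*, vol. 45, 1998.

[4] B. Barak, P. Raghavendra, and D. Steurer, "Rounding semidefinite programming hierarchies via global correlation," in *FOCS*, 2011.

[5] S. J. L. Billinge and I. Levin, "The problem with determining atomic structure at the nanoscale," *Science*, vol. 316, 2007.

[6] F. G. S. L. Brandão and A. W. Harrow, "Quantum de Finetti theorems under local measurements with applications," in *STOC*, 2013.

[7] M. Cieliebak and S. Eidenbenz, "Measurement errors make the partial digest problem NP-hard," in *LATIN*, 2004.

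[8] M. Cieliebak, S. Eidenbenz, and P. Penna, "Noisy data make the partial digest problem NP-hard," in *WABI*, 2003.

[9] E. Demaine, A. Hesterberg, F. Koehler, J. Lynch, and J. Urschel, "Multidimensional scaling: Approximation and complexity," arXiv:2109.11505, 2021.

[10] C. S. Elder, M. Hoang, M. Ferdosi, and C. Kingsford, "Approximate and exact optimization algorithms for the beltway and turnpike problems with duplicated, missing, partially labeled, and uncertain measurements," *J. Comput. Biol.*, 2024.

[11] C. S. Elder, G. Marçais, and C. Kingsford, "Turnpike with uncertain measurements: Triangle-equality integer programming with a deterministic recovery guarantee," in *WABI*, 2026.

[12] S. R. Gujarathi, C. L. Farrow, C. Glosser, L. Granlund, and P. M. Duxbury, "Ab-initio reconstruction of complex Euclidean networks in two dimensions," *Phys. Rev. E*, vol. 89, 2014.

[13] I. Holyer, "The NP-completeness of some edge-partition problems," *SIAM J. Comput.*, vol. 10, 1981.

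[14] S. Huang and I. Dokmanić, "Reconstructing point sets from distance distributions," arXiv:1804.02465, version of April 2018.

[15] R. W. Irving and M. R. Jerrum, "Three-dimensional statistical data security problems," *SIAM J. Comput.*, vol. 23, 1994.

[16] P. Juhás, D. M. Cherba, P. M. Duxbury, W. F. Punch, and S. J. L. Billinge, "Ab initio determination of solid-state nanostructure," *Nature*, vol. 440, 2006.

[17] P. Lemke, S. S. Skiena, and W. D. Smith, "Reconstructing sets from interpoint distances," in *Discrete and Computational Geometry*, Springer, 2003.

[18] P. Manurangsi, "Almost-polynomial ratio Almost-ETH-hardness of approximating densest $k$-subgraph," arXiv:1611.05991, version of October 2026.

[19] P. Manurangsi and P. Raghavendra, "A birthday repetition theorem and complexity of approximating dense CSPs," arXiv:1607.02986, 2016.

[20] D. Moshkovitz and R. Raz, "Two-query PCP with subconstant error," *J. ACM*, vol. 57, 2010.

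[21] C. H. Papadimitriou and M. Yannakakis, "Optimization, approximation, and complexity classes," *J. Comput. Syst. Sci.*, vol. 43, 1991.

[22] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," in *SODA*, 2012.

[23] S. S. Skiena and G. Sundaram, "A partial digest approach to restriction site mapping," *Bull. Math. Biol.*, vol. 56, 1994.
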